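# Sharp Contraction Thresholds and Learning Errors for Byzantine-Resilient Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized stochastic gradient descent (SGD) with robust aggregation rules, described by a virtual mixing matrix with spectral gap $\lambda$ and a contraction constant $\rho$. For $N$ honest workers, Wu, Chen and Ling proved convergence when $\rho<\lambda/(8\sqrt N)$, with a learning error proportional to $\rho^2N/\lambda^3$. We analyze the same algorithm under the same assumptions and replace $N$ by an effective degree $\theta$, which is at most the largest neighborhood size. Two thresholds emerge. Consensus holds for $\rho$ up to order $\lambda/\log(1+\sqrt\theta)$, and the learning error is bounded independently of $N$ for $\rho$ up to order $\lambda/\sqrt\theta$. For doubly stochastic matrices, we prove that both thresholds and the resulting $N$-independent error are optimal up to absolute constants, in the worst case over rules and networks. We also show that iterative outlier scissor (IOS), with comparable edge weights, tolerates a Byzantine weight $b$ of order $\lambda$, with a heterogeneity error of order $(b/\lambda)^2\log^2(\lambda/b)$.

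**Index Terms.** Byzantine attacks, decentralized SGD, contraction constant, interpolation, lower bounds.

## I. Introduction

When training data are spread over many devices, decentralized SGD lets the devices learn a common model by talking only to their neighbors [2]. Its averaging step trusts every message, so a single Byzantine worker, which may send anything, can ruin the computation. The usual defense is to aggregate with a robust rule.

Wu, Chen and Ling [1] gave a general theory of this defense. They describe a set of rules by a virtual mixing matrix $W$ and a contraction constant $\rho$. If $\rho<\lambda/(8\sqrt N)$ with a constant-factor margin, their main theorem bounds the asymptotic learning error by
$$O\big(\lambda^{-3}(\rho^2N+\chi^2)(\delta_{\rm in}^2+\delta_{\rm out}^2)\big).\tag{1}$$
Here $\delta_{\rm in}^2$ is the gradient noise, $\delta_{\rm out}^2$ is the data heterogeneity, and $\chi^2=\frac1N\|W^\top\mathbf 1-\mathbf 1\|^2$. Both the condition and the error deteriorate as honest workers are added. Our aim is to determine how much of this deterioration is real. We first recall the closest work.

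**Analyses based on the contraction constant.** The framework of [1] has been used to study privacy [3] and generalization [4]. Peng, Li, Vlaski and Ling [5] recently removed the factor $N$ for exact gradients, provided that $\|W-\mathbf 1\mu^\top\|_\infty<1-4\rho$, where $\mu$ is the stationary distribution of $W$. For doubly stochastic $W$, this forces every neighborhood to contain more than half of the honest workers. On such dense networks, neither their result nor ours contains the other. The form $\|\mu-\mathbf 1/N\|_1$ of the mixing error that we use appears in their paper.

**Analyses based on stronger properties of the rule.** Other works control the aggregation error by a mean of squared distances instead of a maximum. They cover ClippedGossip [6], nearest neighbor averaging [7], and the robust gossip of Gaucher, Dieuleveut and Hendrikx [8]. The last tolerates a Byzantine weight proportional to the algebraic connectivity. These analyses do not apply to a rule for which only $(W,\rho)$ is known.

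**Origins of the techniques.** We use Peetre's $K$-functional [9] and a small-gain argument, a tool used for decentralized optimization in [10]. Logarithmic $\ell_1$ and $\ell_\infty$ bounds for inverse Laplacians of expanders, and interpolation of such bounds, occur in electrical routing [11], [12].

We make three contributions.

- **C1)** We prove consensus and convergence whenever $\rho<1/\kappa$, where $\kappa\asymp\lambda^{-1}\log(1+\sqrt\theta)$. The coefficient $\rho^2N/\lambda^3$ of $\delta_{\rm out}^2$ in (1) becomes $\rho^2\kappa^2$.
- **C2)** We prove matching lower bounds. They also reveal a second threshold, of order $\lambda/\sqrt\theta$, above which the noise error can grow polynomially in $N$ on networks of fixed degree and gap.
- **C3)** For IOS with comparable edge weights, we raise the tolerated Byzantine weight from order $\lambda/\sqrt N$ to order $\lambda$, with a heterogeneity error that is nearly quadratic in that weight.

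## II. Byzantine-Resilient Decentralized Stochastic Optimization

The workers form an undirected graph, and the honest ones are numbered $1,\dots,N$. Honest worker $n$ has honest neighbors $\mathcal N_n$ and Byzantine neighbors $\mathcal B_n$. We put $\bar{\mathcal N}_n=\mathcal N_n\cup\{n\}$. The goal is to minimize
$$f(x)=\frac1N\sum_{n=1}^Nf_n(x),\qquad f_n(x)=\mathbb E f_n(x;\xi_n),\qquad x\in\mathbb R^D .$$

We study Algorithm 1 of [1]. From a common point $x^0$, every honest worker iterates
$$y_n^k=x_n^k-\alpha\nabla f_n(x_n^k;\xi_n^k),\qquad x_n^{k+1}=\mathcal A_n\big(y_n^k,\{\tilde y_{m,n}^k\}_{m\in\mathcal N_n\cup\mathcal B_n}\big).\tag{2}$$
An honest neighbor $m$ sends $\tilde y^k_{m,n}=y_m^k$. A Byzantine message may depend arbitrarily on the history, including the samples of time $k$.

Capital letters denote matrices with one row per honest worker, such as $X^k$ and $Y^k$. We write $P=I-\frac1N\mathbf 1\mathbf 1^\top$ and $\bar x^k=\frac1N\sum_nx_n^k$. The disagreement is $H^k=\frac1N\|PX^k\|_F^2$. The *asymptotic learning error* is
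$$\mathcal E=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2,$$
where the run of length $K$ uses $\alpha=\alpha_0/\sqrt K$ for a fixed $\alpha_0>0$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants only.

## III. Robust Aggregation Rules and the Effective Degree

### A. Virtual Mixing Matrix and Contraction Constant

**Definition 1** ([1]). Let $W$ be row stochastic, with $w_{nm}=0$ for $m\notin\bar{\mathcal N}_n$. The rules have virtual mixing matrix $W$ and contraction constant $\rho$ if, for all $n$ and all inputs,
$$\|\mathcal A_n(y_n,\{\tilde y_{m,n}\})-(WY)_n\|\le\rho\, r_n(Y)\tag{3}$$
holds with $r_n(Y)=r_n^{\max}(Y):=\max_{m\in\bar{\mathcal N}_n}\|y_m-(WY)_n\|$.

As in [1], we assume throughout that $\|PW\|^2\le1-\lambda$ for some $\lambda\in(0,1]$. Since $PW=PWP$, this gives
$$(W^t)^\top PW^t\preceq(1-\lambda)^tP .\tag{4}$$

### B. Effective Degree

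The analysis uses only the following properties of $r^{\max}$. Isolating them will give a stronger result for IOS.

**Definition 2** (Spread). Let $\theta>0$. A family $r=(r_n)$ of seminorms on $\mathbb R^{N\times D}$ is a *$\theta$-spread* if $r_n(Y)\le2\max_m\|y_m\|$ and some matrix $M\succeq0$ satisfies
$$\sum_nr_n(Y)^2\le\operatorname{tr}(Y^\top MY),\qquad\sum_{t\ge0}(W^t)^\top MW^t\preceq\frac{4\theta}\lambda P .$$

These conditions force $M\mathbf 1=0$, and hence $r_n(Y)=r_n(PY)$.

Let $|\bar{\mathcal N}_n|\le d$ for all $n$, and let $w_{nm}\ge w\ge0$ for all $m\in\bar{\mathcal N}_n$. Lemma 1 in Appendix D shows that $r^{\max}$ is a $\theta$-spread for the *effective degree*
$$\theta=\begin{cases}\min\{d,\lambda/w\},&W\text{ doubly stochastic},\\ d,&\text{otherwise},\end{cases}\tag{5}$$
where $\lambda/0=\infty$. One can always take $\theta\le N$, and $\theta$ may be far below one.

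For real $p\ge2$, define
$$\kappa_p=\frac{4p\,\theta^{1/p}}\lambda,\qquad\kappa=\min_{p\ge2}\kappa_p=\begin{cases}8\sqrt\theta/\lambda,&\theta\le e^2,\\4e\ln\theta/\lambda,&\theta>e^2.\end{cases}$$
The minimum is attained at $p_*=\max\{2,\ln\theta\}$, and $\kappa\asymp\lambda^{-1}\ln(1+\sqrt\theta)$.

## IV. Convergence and Asymptotic Learning Error

We keep the assumptions of [1], except that only the expected costs need to be smooth.

**Assumption 1** (Lower boundedness). $f\ge f^*>-\infty$.

**Assumption 2** (Smoothness). Every $\nabla f_n$ is $L$-Lipschitz, with $L>0$.

**Assumption 3** (Inner variation). The stochastic gradients are unbiased, and $\mathbb E\|\nabla f_n(x;\xi_n)-\nabla f_n(x)\|^2\le\delta_{\rm in}^2$ for all $n,x$.

**Assumption 4** (Outer variation). $\|\nabla f_n(x)-\nabla f(x)\|\le\delta_{\rm out}$ for all $n,x$.

**Assumption 5** (Independent sampling). The samples of time $k$ are independent of each other and of the past.

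Let $\mu$ be a probability vector with $\mu^\top W=\mu^\top$. Put $\epsilon=\|\mu-\mathbf 1/N\|_1$ and $\eta=\sqrt N\|\mu\|$. For doubly stochastic $W$ we have $\epsilon=0$ and $\eta=1$.

**Theorem 1** (Convergence). *Let Assumptions 1–5 hold, and let the rules satisfy (3) for a $\theta$-spread. This includes Definition 1, with $\theta$ given by (5). Suppose that $\omega:=1-\rho\kappa_p>0$ for some $p\ge2$, and set*
$$\sigma_p=\frac{2N^{1/2-1/p}\delta_{\rm in}}{\sqrt\lambda},\qquad\Gamma=\frac2\omega\Big(\frac{4p}\lambda\delta_{\rm out}+\sigma_p\Big).$$
*If $\alpha\le\omega\lambda/(24pL)$ and $K\ge2/\lambda$, then*
$$\begin{aligned}\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2\Big)^{1/2}\le{}&\Big(\frac{2(f(x^0)-f^*)}{\alpha K}+\frac{2\alpha L\eta^2\delta_{\rm in}^2}N\Big)^{1/2}+\frac{8\eta L\Gamma}\omega\,\alpha\\&+\epsilon\,\delta_{\rm out}+\frac{\sqrt2\,\eta\rho}\omega\big(\kappa\,\delta_{\rm out}+\theta^{1/p}\sigma_p\big).\end{aligned}\tag{6}$$

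Section VII contains the proof. For $\alpha$ proportional to $\sqrt{N/K}$, the square of the first term has the usual $1/\sqrt{NK}$ rate. For $\omega\ge1/2$, letting $K\to\infty$ gives
$$\mathcal E=O\Big(\epsilon^2\delta_{\rm out}^2+\eta^2\rho^2\kappa^2\delta_{\rm out}^2+\eta^2\rho^2\,\frac{\theta^{2/p}N^{1-2/p}}\lambda\,\delta_{\rm in}^2\Big).\tag{7}$$
We discuss the three terms in turn.

**Mixing error.** Let $u=\mu-\mathbf 1/N$. Then $u^\top=u^\top PW+\frac1N(\mathbf 1^\top W-\mathbf 1^\top)$, so $(1-\sqrt{1-\lambda})\|u\|\le\chi/\sqrt N$. Therefore
$$\epsilon^2\le N\|u\|^2=\eta^2-1\le4\chi^2/\lambda^2 .$$

**Heterogeneity error.** Whichever $p$ is used, this term contains the smallest gain $\kappa$.

**Noise error.** The explicit factor of $N$ disappears when $p=2$ is allowed, that is, when $\rho<\lambda/(8\sqrt\theta)$.

**Theorem 2** (Consensus). *Under the conditions of Theorem 1, $\mathbb EH^k\le\alpha^2\Gamma^2$ for every $k$. In particular, such a bound holds for all sufficiently small $\alpha$ whenever $\rho<1/\kappa$.*

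The proof is in Appendix A.

**Remark 1.** Since $\theta\le N$, the case $p=2$ already covers the whole range $\rho<\lambda/(8\sqrt N)$ of [1]. In this case (7) is at most $O(\lambda^{-2}(\rho^2\theta+\chi^2)(\delta_{\rm out}^2+\lambda\delta_{\rm in}^2))$, which is never worse in order than (1). The table gives the orders for some doubly stochastic examples.

| Network | Allowed $\rho$ in [1] | Allowed $\rho$ here | Coefficient of $\rho^2\delta_{\rm out}^2$ in [1] | Coefficient here |
|---|---|---|---|---|
| Arbitrary | $\lambda/\sqrt N$ | $\lambda/\log d$ | $N/\lambda^3$ | $\log^2d/\lambda^2$ |
| Bounded-degree expander | $N^{-1/2}$ | $1$ | $N$ | $1$ |
| Ring, weights $1/3$ | $N^{-5/2}$ | $N^{-1}$ | $N^7$ | $N^2$ |

## V. Tightness of the Thresholds and the Learning Error

Fix $\lambda,w\in(0,1/80]$, an integer $d\ge3$, and positive $\rho,L,\delta_{\rm in},\delta_{\rm out}$. Put $\theta=\min\{d,\lambda/w\}$. An *instance* consists of:

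- a network and a symmetric $W$ that obey the bounds $\lambda,d,w$ of Section III;
- rules that satisfy Definition 1;
- costs that satisfy Assumptions 1–5;
- an attack.

**Theorem 3** (Lower bounds). *There are absolute constants $c,C>0$ such that the following hold for all these parameters.*

*(a) Some instance with $D\le3$ has $\mathcal E\ge c\rho^2\big(\kappa^2\delta_{\rm out}^2+\theta\delta_{\rm in}^2/\lambda\big)$.*

*(b) If $\rho\ge C/\kappa$, some instance with $D\le3$ and exact gradients has $\mathcal E=\infty$. In this instance, $H^k$ grows exponentially for every constant step size.*

*(c) Let $\theta\ge20$ and $Q=\lfloor\theta/4\rfloor$. For every even $h\ge2$, some instance with $N=Q^h$ and $D=3N+2$ has*
$$\mathcal E\ge c\rho^2\lambda^2\delta_{\rm in}^2N^\gamma,\qquad\gamma=1-\frac{2\ln(1280\lambda/\rho)}{\ln Q}.$$

The proof is in Appendix B. In (c), $\gamma>0$ as soon as $\rho\ge3000\lambda/\sqrt\theta$, because $Q\ge\theta/5$. For $\theta<20$ we have $1/\kappa\asymp\lambda/\sqrt\theta$, and (b) applies instead. Together with Theorems 1 and 2, this gives the following characterization.

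**Corollary 1.** *Up to absolute constant factors, the largest $\rho$ that guarantees consensus on all instances is $\lambda/\ln(1+\sqrt\theta)$. The largest $\rho$ for which $\mathcal E$ is bounded uniformly over all instances is $\lambda/\sqrt\theta$. For $\rho\le\lambda/(16\sqrt\theta)$,*
$$\sup_{\rm instances}\mathcal E\asymp\rho^2\Big(\frac{\ln^2(1+\sqrt\theta)}{\lambda^2}\,\delta_{\rm out}^2+\frac\theta\lambda\,\delta_{\rm in}^2\Big).$$

**Remark 2.** The exponent $1-2/p$ in (7) cannot be lowered for any fixed $p>2$. Indeed, at $\rho=1/(2\kappa_p)$ we have $\gamma\to1-2/p$ as $\theta\to\infty$.

**Remark 3.** Theorem 3 determines what can be deduced from Definition 1 and the parameters $\lambda,d,w$. A particular rule or network can do better, as the next section shows.

## VI. Guidelines for Robust Aggregation Rules

### A. A Refined Design Guideline

Definition 1 lets one distant honest neighbor determine the permitted aggregation error. This is why $\theta$ can be as large as the degree. By Theorem 3, removing that dependence requires more information about the rule.

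> **Guideline:** A rule should be assessed by the pair $(\rho,\theta)$. A rule that discards $q$ messages should have its error controlled by the average of the $q$ largest honest distances.

### B. IOS Follows the Guideline

IOS [1] starts from symmetric, doubly stochastic weights $w'_{nm}$ on the entire graph. Worker $n$ initially trusts itself and all its neighbors. It then repeats the following step $q_n$ times: compute the normalized $w'$-weighted mean of the trusted messages, and discard the neighbor whose message is farthest from it. The output is the normalized weighted mean of what remains.

The virtual matrix of [1] has $w_{nm}=w'_{nm}$ for $m\ne n$, and $w_{nn}=w'_{nn}+\sum_{m\in\mathcal B_n}w'_{nm}$. It is symmetric and doubly stochastic.

Suppose that $|\mathcal B_n|\le q_n\le q$ with $q\ge1$, and that the weights honest workers give to their neighbors lie in $[\bar w/\nu,\bar w]$. Then $b:=q\bar w$ bounds the Byzantine weight in each neighborhood.

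**Theorem 4** (IOS). *If $b<1/3$, then IOS satisfies (3) for a $\theta$-spread, with*
$$\rho=\frac{4b}{1-3b},\qquad\theta=\frac12+\frac{\nu\lambda}{8b}.$$
*If Assumptions 1–5 hold and $b\le\lambda/(600\nu)$, then Theorems 1 and 2 apply with $p=2$ and $\omega\ge1/2$, and*
$$\mathcal E=O\Big(\frac{b^2}{\lambda^2}\ln^2\Big(\frac{\nu\lambda}b\Big)\,\delta_{\rm out}^2+\nu b\,\delta_{\rm in}^2\Big).\tag{8}$$

The proof is in Appendix C. Equal edge weights, which are available on every graph, give $\nu=1$.

**Remark 4.** Take $\nu=O(1)$, and suppose that $I-W$ has smallest nonzero eigenvalue of order $\lambda$ and largest eigenvalue of order one. The tolerance in Theorem 4 then has the same order as that of [8], although our constant is worse. The heterogeneity coefficients in [6], [8] are at best of order $b/\lambda^2$, so (8) is smaller by a factor of order $b\ln^2(\lambda/b)$. This gain uses the uniform bound of Assumption 4, whereas those papers assume a mean-square bound. They remove the noise term with momentum. Here a mini-batch of size $S$ divides it by $S$.

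## VII. Proof of Theorem 1

We view the aggregation errors as a feedback input to the linear system defined by $W$. Bounding the gain of this loop in a mean-square norm costs $\sqrt\theta$, and bounding it in a maximum norm can cost $\log N$. We therefore work between the two norms.

**Norms.** Let $T=\lceil2/\lambda\rceil$, so that $2\le\lambda T\le3$. An *array* $U=(u_n^k)$ is a family of square-integrable random vectors or scalars, indexed by $n$ and $0\le k\le K$, and extended by zero to other times. Define
$$\|U\|_{\rm av}^2=\max_I\frac1{TN}\sum_{k\in I}\sum_n\mathbb E\|u_n^k\|^2,\qquad\|U\|_{\rm mx}^2=\max_k\mathbb E\max_n\|u_n^k\|^2,$$
where $I$ ranges over intervals of $T$ consecutive integers. For $s>0$, put
$$\Phi(s,U)=\inf_{U=U'+U''}\big(s\|U'\|_{\rm av}+\|U''\|_{\rm mx}\big),\qquad[U]_p=\sup_{s>0}s^{-2/p}\Phi(s,U).$$

Both quantities are subadditive in $U$, and neither increases when $U$ is delayed in time. They are also monotone in the magnitudes of the entries. To see this, note that if $\|v\|\le\|u'\|+\|u''\|$, then $v$ can be split in the proportion $\|u'\|:\|u''\|$.

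We have $\|U\|_{\rm av}\le\|U\|_{\rm mx}$ and $\Phi(s,U)\le\min\{s\|U\|_{\rm av},\|U\|_{\rm mx}\}$. Hence
$$\|U\|_{\rm av}=\Phi(1,U)\le[U]_p\le\|U\|_{\rm av}^{2/p}\|U\|_{\rm mx}^{1-2/p}\le\|U\|_{\rm mx}.\tag{9}$$

**The feedback system.** Let $E^0=0$ and $E^k=X^k-WY^{k-1}$. Let $V^k$ and $Z^k$ have rows
$$v_n^k=\nabla f_n(x_n^k)-\nabla f(\bar x^k),\qquad\zeta_n^k=\nabla f_n(x_n^k;\xi_n^k)-\nabla f_n(x_n^k).$$
All iterates are square integrable, by induction from (3) and Assumptions 2 and 3.

Write $(\mathcal SU)^k=\sum_{t=0}^kW^tU^{k-t}$, and write $r(U)$ for the array $(r_n(U^k))$. Unrolling (2) and using (3), we obtain
$$PY=P\mathcal S(E-\alpha V-\alpha Z),\qquad\Phi(s,E)\le\rho\,\Phi(s,r(Y)).\tag{10}$$

Put $a_j=\sqrt\theta\,e^{-j\lambda T/2}$. Lemmas 2 and 3 in Appendix D show that, for every array $U$ and every $p\ge2$,
$$\Phi(s,r(\mathcal SU))\le2T\sum_{j\ge0}\Phi(a_js,U),\qquad2T\sum_{j\ge0}a_j^{2/p}\le\kappa_p,\tag{11}$$
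$$[r(\mathcal SU)]_p\le\kappa_p[U]_p,\qquad[r(\mathcal SZ)]_p\le\theta^{1/p}\sigma_p.\tag{12}$$
Appendix A deduces from these bounds that
$$[PX]_p\le3\alpha\Gamma,\qquad[E]_p\le\alpha\Gamma,\qquad\mathbb EH^k\le\alpha^2\Gamma^2.\tag{13}$$

**Upper bound on the aggregation error.** Split $V=V_1+V_2$, where $V_1$ has entries $\nabla f_n(\bar x^k)-\nabla f(\bar x^k)$. We measure the two parts with different exponents. By (9), $[V_1]_{p_*}\le\delta_{\rm out}$. By smoothness and (13), $[V_2]_p\le3L\alpha\Gamma$.

Using (10)–(12) and $\rho\kappa_p<1$, we get
$$\Phi(s,E)\le2T\rho\sum_{j\ge0}\Phi(a_js,E)+\varphi(s),$$
where
$$\varphi(s)=\alpha\rho\kappa\delta_{\rm out}\,s^{2/p_*}+\alpha\big(\rho\theta^{1/p}\sigma_p+3L\alpha\Gamma\big)s^{2/p}.$$

If $\Gamma=0$, then $E=0$ by (13). Otherwise, (13) shows that $\Lambda=\sup_s\Phi(s,E)/\varphi(s)$ is finite. Applying (11) with both exponents and using $\kappa\le\kappa_p$ gives $2T\sum_j\varphi(a_js)\le\kappa_p\varphi(s)$. Therefore $\Lambda\le\rho\kappa_p\Lambda+1$, that is, $\Lambda\le1/\omega$. Taking $s=1$, we have in both cases
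$$\|E\|_{\rm av}\le\frac\alpha\omega\big(\rho\kappa\delta_{\rm out}+\rho\theta^{1/p}\sigma_p+3L\alpha\Gamma\big).\tag{14}$$

**Descent of the weighted average.** Let $z^k=\sum_n\mu_nx_n^k$ and $\zeta^k=\sum_n\mu_n\zeta_n^k$. Since $\mu^\top W=\mu^\top$,
$$z^{k+1}=z^k-\alpha\big(\nabla f(z^k)+\beta^k+\zeta^k\big),\qquad\beta^k=\sum_n\mu_n\nabla f_n(x_n^k)-\nabla f(z^k)-\frac1\alpha\sum_n\mu_ne_n^{k+1}.$$
Write $g=\nabla f(z^k)$. Smoothness and $\alpha L\le1/2$ give, on every sample path,
$$\begin{aligned}f(z^{k+1})-f(z^k)&\le-\alpha\langle g,g+\beta^k+\zeta^k\rangle+\tfrac\alpha2\|g+\beta^k\|^2+L\alpha^2\|\zeta^k\|^2\\&=-\tfrac\alpha2\|g\|^2+\tfrac\alpha2\|\beta^k\|^2-\alpha\langle g,\zeta^k\rangle+L\alpha^2\|\zeta^k\|^2 .\end{aligned}$$
This step needs no independence between $\beta^k$ and $\zeta^k$. By Assumptions 3 and 5, $\mathbb E\langle g,\zeta^k\rangle=0$ and $\mathbb E\|\zeta^k\|^2\le\eta^2\delta_{\rm in}^2/N$.

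Let $\operatorname{rms}(u)=(\frac1K\sum_{k<K}\mathbb E\|u^k\|^2)^{1/2}$. Summing over $k$ yields
$$\operatorname{rms}(\nabla f(z))\le\Big(\frac{2(f(x^0)-f^*)}{\alpha K}+\frac{2\alpha L\eta^2\delta_{\rm in}^2}N\Big)^{1/2}+\operatorname{rms}(\beta).\tag{15}$$

**Upper bound on the bias.** By Cauchy–Schwarz, $\sum_n\mu_n\|u_n\|\le\eta(\frac1N\sum_n\|u_n\|^2)^{1/2}$. In particular, $\|z^k-\bar x^k\|\le\eta\sqrt{H^k}$. Moreover,
$$\Big\|\sum_n\mu_n\nabla f_n(\bar x^k)-\nabla f(\bar x^k)\Big\|=\Big\|\sum_n\big(\mu_n-\tfrac1N\big)\big(\nabla f_n(\bar x^k)-\nabla f(\bar x^k)\big)\Big\|\le\epsilon\delta_{\rm out}.$$
As $K\ge T$, at most $2K/T$ intervals of length $T$ cover the times $1,\dots,K$. With (13), this gives
$$\operatorname{rms}(\beta)\le\epsilon\delta_{\rm out}+2\eta L\alpha\Gamma+\sqrt2\,\eta\|E\|_{\rm av}/\alpha .$$
Finally, $\operatorname{rms}(\nabla f(\bar x))\le\operatorname{rms}(\nabla f(z))+\eta L\alpha\Gamma$. Combining these two bounds with (14), (15) and $3+3\sqrt2<8$ proves (6). ∎

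## VIII. Conclusions

For doubly stochastic virtual mixing matrices, we have determined up to constants the worst-case range of contraction constants for which decentralized SGD reaches consensus. We have also determined the smaller range in which its error is independent of the network size, and the order of that error. For IOS, a finer property of the rule removes the dependence on both size and degree when the edge weights are comparable. The absolute constants have not been optimized.

## Appendix A. Proof of Theorem 2

We prove (13) for an arbitrary horizon $K$. Let $\tau=4p/\lambda\ge8$ and
$$\Omega=\tau\big([E]_p+\alpha[V]_p\big)+\alpha\sigma_p<\infty .$$
Apply (10) and (12) to the given spread and to the $1$-spread $Y\mapsto\|(PY)_n\|$ of Lemma 1. We obtain
$$[PY]_p\le\Omega,\qquad[E]_p\le\rho\theta^{1/p}\Omega=(1-\omega)\Omega/\tau .$$

We have $PX^0=0$ and $PX^k=PW(PY^{k-1})+PE^k$. Multiplication by $P$ or $PW$ has operator norm at most $2$ for both $\|\cdot\|_{\rm av}$ and $\|\cdot\|_{\rm mx}$, and hence for $[\cdot]_p$. Thus $[PX]_p\le2\Omega+2\Omega/\tau\le3\Omega$.

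Assumptions 2 and 4 now give $[V]_p\le\delta_{\rm out}+3L\Omega$. Substituting into the definition of $\Omega$ yields
$$\omega\Omega\le\alpha(\tau\delta_{\rm out}+\sigma_p)+3\alpha\tau L\Omega .$$
The step size satisfies $3\alpha\tau L\le\omega/2$, so $\Omega\le\alpha\Gamma$. This proves the first two bounds in (13).

For the third, expand
$$PX^k=\sum_{t=0}^kPW^tE^{k-t}-\alpha\sum_{t=1}^kPW^tV^{k-t}-\alpha\sum_{t=1}^kPW^tZ^{k-t}.$$
Write $|U^k|=(\mathbb E\|U^k\|_F^2/N)^{1/2}$. Grouping the times into blocks of length $T$, and using (4) and Cauchy–Schwarz on each block, gives
$$\sum_t|PW^tU^{k-t}|\le T\sum_{j\ge0}e^{-j}\|U\|_{\rm av}\le\tau[U]_p .$$
By (4) and the orthogonality of the noise (see Lemma 3), the sum involving $Z$ has size at most $\delta_{\rm in}/\sqrt\lambda\le\sigma_p$. Hence $(\mathbb EH^k)^{1/2}=|PX^k|\le\Omega\le\alpha\Gamma$. ∎

## Appendix B. Proof of Theorem 3

Here $r=r^{\max}$. We repeatedly use that $r_n(Y)\ge\frac12\|y_m-y_{m'}\|$ for $m,m'\in\bar{\mathcal N}_n$.

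### A. Rules and Costs

Give each honest worker one Byzantine neighbor. Let $\mathcal A_n$ project that neighbor's message onto the ball with center $(WY)_n$ and radius $\rho r_n(Y)$. These rules satisfy Definition 1, and the attacker can produce every error that (3) permits.

Write $x=(x',x_*)\in\mathbb R^{D-1}\times\mathbb R$, start at $x^0=0$, and take
$$f_n(x;\xi_n)=\tfrac L2x_*^2-\langle g_n+\xi_n,x'\rangle .$$
We require $\sum_ng_n=0$, $\|g_n\|\le\delta_{\rm out}$, $\mathbb E\xi_n=0$ and $\mathbb E\|\xi_n\|^2\le\delta_{\rm in}^2$. Then $f(x)=\frac L2x_*^2$, and Assumptions 1–5 hold under independent sampling.

Let $\alpha\hat Y^k$ and $\alpha\hat E^k$ be the first $D-1$ columns of $Y^k$ and $E^k$. Let $G$ and $\Xi^k$ have rows $g_n$ and $\xi_n^k$. Then
$$\hat Y^0=G+\Xi^0,\qquad\hat Y^k=W\hat Y^{k-1}+\hat E^k+G+\Xi^k .$$

Put $r_n^k=r_n(\hat Y^k)$ and $\bar r^k=\frac1N\sum_nr_n^k$. Each attack below chooses $\hat E$ independently of $\alpha$, subject to
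$$\|\hat e_n^{k+1}\|\le\tfrac\rho2r_n^k .\tag{16}$$
It also sets the last coordinate of $e_n^{k+1}$ to $\frac{\alpha\rho}2r_n^k$. This is permitted because $r_n(Y^k)\ge\alpha r_n^k$.

Since $W$ is doubly stochastic, $u^k=L\bar x_*^k$ satisfies $u^{k+1}=(1-\alpha L)u^k+\alpha L\frac\rho2\bar r^k$. Therefore
$$\frac1K\sum_{k<K}u^k=\frac\rho{2K}\sum_{\ell<K}\big(1-(1-\alpha L)^{K-1-\ell}\big)\bar r^\ell .$$
For $\alpha=\alpha_0/\sqrt K$ and large $K$, all the weights are nonnegative, and those with $\ell<K/2$ tend uniformly to one. As $\|\nabla f(\bar x^k)\|=|u^k|$, Jensen's inequality gives
$$\mathcal E\ge(\rho R/4)^2,\qquad R:=\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\bar r^k .\tag{17}$$

### B. Networks

We use the Margulis–Gabber–Galil theorem [13, Thm. 8.2]: for every perfect square $N$, there is an $8$-regular multigraph on $N$ vertices whose adjacency matrix $A$ has second eigenvalue at most $5\sqrt2$.

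Let $\theta\ge16$. Let $\mathcal L$ be the Laplacian of a simple graph on the same vertices with maximum degree at most $\theta/2$. Set
$$W=I-9\lambda(I-A/8)-(\lambda/\theta)\mathcal L,\tag{18}$$
and let the honest graph be the support of $W$.

The nonzero off-diagonal entries of $W$ are at least $\lambda/\theta\ge w$. The diagonal entries are at least $1-10\lambda\ge7/8$, so $W\succeq0$. Since $9(1-5\sqrt2/8)>1$, the second eigenvalue is at most $1-\lambda$. Thus $W$ obeys the bounds $\lambda$ and $w$.

**Claim.** For all admissible $\lambda,d,w$, there are an admissible $W$ and a matrix $Y^*$ with at most two columns such that
$$\min_nr_n(Y^*)\ge\kappa_0\max_n\|((I-W)Y^*)_n\|>0,\qquad\kappa_0:=\kappa/2000 .\tag{19}$$

**Case 1: $\theta\ge16$.** Let $N=\lfloor\theta^{1/4}\rfloor^2$, so that $\theta^{1/4}\le N\le\sqrt\theta\le d$. Use (18) with the Laplacian of the complete graph.

Let $y_n^*$ be the distance from $n$ to vertex $1$ in the $8$-regular graph. Then
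$$|((I-W)Y^*)_n|\le9\lambda+\lambda N^2/\theta\le10\lambda .$$
Some vertex is at distance at least $\log_9N$ from vertex $1$, and every neighborhood contains all honest workers. Hence $r_n(Y^*)\ge\frac18\log_9\theta$. The ratio of the two bounds is $\kappa/(320e\ln9)\ge\kappa_0$.

**Case 2: $\theta<16$.** Take a ring with edge weight $w_1=\max\{w,\lambda\}$ and $N=\lfloor4\sqrt{w_1/\lambda}\rfloor\ge4$ workers. Then $W\succeq0$, and the smallest nonzero eigenvalue of $I-W$ is $4w_1\sin^2(\pi/N)\ge16w_1/N^2\ge\lambda$.

Let $y_n^*=(\cos\frac{2\pi n}N,\sin\frac{2\pi n}N)$. Then $r_n(Y^*)\ge\sin(\pi/N)$ and $\|((I-W)Y^*)_n\|=4w_1\sin^2(\pi/N)$. We have $N\ge3\sqrt{w_1/\lambda}$ and $\lambda/w_1\ge\theta/16$. The ratio is therefore at least
$$\frac N{4\pi w_1}\ge\frac{3\sqrt\theta}{16\pi\lambda}\ge\frac{3\kappa}{128\pi}\ge\kappa_0 .$$
This proves the claim.

### C. Proof of Part (a)

**Heterogeneity.** Scale $Y^*$ so that the largest row norm of $G=(I-W)Y^*$ is $\delta_{\rm out}$. The rows of $G$ sum to zero. With $\Xi=0$ and $\hat E=0$, we have $\hat Y^k=Y^*-W^{k+1}Y^*$. By (4), $r_n(W^kY^*)\to0$. Hence $R\ge\kappa_0\delta_{\rm out}$.

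**Noise.** Let $w_0=\lambda/\theta\in[w,1/80]$ and $N=\max\{2,\lceil\theta\rceil\}\le d$. Then $a:=Nw_0\in[\lambda,1/40]$, and $W=(1-a)I+w_0\mathbf 1\mathbf 1^\top$ is admissible.

Take $G=0$ and $\hat E=0$. Let $\xi_n=\pm\delta_{\rm in}/\sqrt{w_0}$ with probability $w_0/2$ each, and $\xi_n=0$ otherwise. Then $P\hat Y^k=P\sum_{t\le k}(1-a)^t\Xi^{k-t}$.

Put $T_0=\lfloor1/(2a)\rfloor$, so that $aT_0\in[1/4,1/2]$, and let $k\ge T_0$. By conditional Jensen, deleting the terms with $t\ge T_0$ does not increase $\mathbb Er_n^k$. Exactly one of the remaining $NT_0$ samples is nonzero with probability at least $aT_0(1-aT_0)\ge1/8$. On that event the truncated sum has spread at least $\delta_{\rm in}/(4\sqrt{w_0})$, because $(1-a)^{T_0}\ge1/2$. Hence $R\ge\delta_{\rm in}\sqrt{\theta/\lambda}/32$.

By (17), one of these two instances satisfies (a).

### D. Proof of Part (b)

Use the heterogeneity instance, and suppose that $\rho\kappa_0\ge8$. Choose $k_0$ such that $r_n(W^kY^*)\le\kappa_0\delta_{\rm out}/2$ for all $n$ and $k\ge k_0$. Choose $s>0$ with $s\max_n\|y_n^*\|\le\delta_{\rm out}$, and put $c_k=(1+s)^{\max\{k-k_0,0\}}$.

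Let $\hat E^k=0$ for $k\le k_0$, and
$$\hat E^k=sc_{k-1}Y^*+(c_{k-1}-1)G\qquad\text{for }k>k_0 .$$
By induction, $\hat Y^k=c_kY^*-W^{k+1}Y^*$.

For $k>k_0$ we have $\|\hat e_n^k\|\le2c_{k-1}\delta_{\rm out}$ and $r_n^{k-1}\ge c_{k-1}\kappa_0\delta_{\rm out}/2$. So (16) holds, and $R=\infty$. The first $D-1$ columns of $X^k$ equal $\alpha(\hat Y^k-G)$, so $H^k$ grows exponentially.

### E. Proof of Part (c)

The attack spreads a rare large noise sample through the network before averaging can remove it.

Use (18) with the undirected de Bruijn graph on the words of length $h$ over $Q$ letters. Two distinct words are adjacent if one arises from the other by deleting the first letter and appending a letter. This graph has maximum degree at most $2Q\le\theta/2$ and diameter at most $h$. Also, $|\bar{\mathcal N}_n|\le9+2Q\le d$.

Take $G=0$. Let $\xi_n=\pm\sqrt N\delta_{\rm in}v_0$ with probability $1/(2N)$ each, and $\xi_n=0$ otherwise, where $v_0$ is a fixed unit vector.

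Put $T_0=\lfloor1/(80\lambda)\rfloor\ge1/(160\lambda)$ and $I_j=\{jT_0,\dots,(j+1)T_0-1\}$. On seeing $\hat Y^{jT_0}$, the attacker picks orthonormal vectors $v_1^j,\dots,v_N^j$. They are chosen orthogonal to $v_0$, to the rows of $\hat Y^{jT_0}$, and to the vectors of the preceding interval. Dimension $3N+1$ suffices. For $k\in I_j$, the attack is
$$\hat e_n^{k+1}=\tfrac\rho2r_n^kv_n^j .$$

For $k\in I_{j+1}$, these orthogonality relations give
$$\langle\hat y_n^k,v_m^j\rangle=\frac\rho2\sum_{\ell\in I_j}(W^{k-1-\ell})_{nm}\,r_m^\ell .$$
For $t\le2T_0$ we have $(W^t)_{mm}\ge1-10\lambda t\ge3/4$. Hence $(W^t)_{nm}\le1/4$ for $n\ne m$.

Write $R_m^j=\sum_{\ell\in I_j}r_m^\ell$. It follows that $\|\hat y_m^k-\hat y_{m'}^k\|\ge\rho R_m^j/4$ for all $m'\ne m$ and $k\in I_{j+1}$. Every neighborhood has at least two members, so
$$R_n^{j+1}\ge\frac{\rho T_0}8\max_{m\in\bar{\mathcal N}_n}R_m^j .$$
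Iterating $h$ times and using the diameter bound, we obtain for every $n$ and $j$
$$R_n^{j+h}\ge(\rho T_0/8)^h\max_mr_m^{jT_0}.$$

The function $\psi=\max_mr_m$ is a seminorm. We can write $\hat Y^k=B+\Xi^k$, where $\Xi^k$ is symmetric and independent of $B$. Therefore
$$\mathbb E\psi(\hat Y^k)=\tfrac12\mathbb E\big[\psi(B+\Xi^k)+\psi(B-\Xi^k)\big]\ge\mathbb E\psi(\Xi^k)\ge\frac{\sqrt N\delta_{\rm in}}{2e}.$$
The last step uses the event, of probability at least $1/e$, that exactly one sample is nonzero. Consequently,
$$R\ge80\lambda\Big(\frac\rho{1280\lambda}\Big)^h\frac{\sqrt N\delta_{\rm in}}{2e}.$$
Now (17) and $h=\ln N/\ln Q$ give (c). ∎

## Appendix C. Proof of Theorem 4

As in [1], discarding an honest message certifies that the trusted Byzantine messages are not far away. We combine this fact with a one-to-one charging argument, of the kind used for nearest neighbor rules [7], [8].

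Fix $n$ and translate all messages so that $(WY)_n=0$. Put $\ell_m=\|y_m-(WY)_n\|$ and define
$$r_n(Y)=\frac12\Big(\ell_n+\frac1q\max_{J\subseteq\mathcal N_n,\,|J|\le q}\ \sum_{m\in J}\ell_m\Big),\qquad\varrho=2r_n(Y).$$

**Contraction.** By the definition of $W$,
$$\sum_{m\in\bar{\mathcal N}_n}w'_{nm}y_m=-\Big(\sum_{m\in\mathcal B_n}w'_{nm}\Big)y_n .$$
At most $q$ neighbors are ever discarded. So at every stage, the weighted sum of the trusted honest messages has norm at most $b\varrho$, and the total trusted weight is at least $1-b$.

Suppose that honest neighbor $m$ is discarded while some Byzantine message is still trusted. Let $B$ be the largest norm of such a message, and let $z$ be the current weighted mean. Then $\|z\|\le b(\varrho+B)/(1-b)$. Since $y_m$ is farthest from $z$, we also have $B-\|z\|\le\ell_m+\|z\|$. Together these give
$$B\le\frac{(1-b)\ell_m+2b\varrho}{1-3b}.\tag{20}$$

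Let $J$ be the set of discarded honest neighbors. Because $q_n\ge|\mathcal B_n|$, at most $|J|$ Byzantine messages survive. Assign them to distinct members of $J$. Each survivor was trusted at every stage, so (20) bounds its norm in terms of its assigned $m$. The weighted sum of the survivors thus has norm at most
$$\bar w\sum_{m\in J}\frac{(1-b)\ell_m+2b\varrho}{1-3b}\le\frac{b(1+b)\varrho}{1-3b}.$$
The output of IOS therefore has norm at most
$$\frac1{1-b}\Big(b\varrho+\frac{b(1+b)\varrho}{1-3b}\Big)=\frac{4b}{1-3b}\,r_n(Y).$$

**Spread.** Each $r_n$ is a seminorm bounded by $r_n^{\max}$. By Cauchy–Schwarz,
$$r_n(Y)^2\le\frac12\ell_n^2+\frac1{2q}\sum_{m\in\mathcal N_n}\ell_m^2\le\frac12\ell_n^2+\frac\nu{2b}\sum_mw_{nm}\ell_m^2 .$$
Sum over $n$, and use $\|(I-W)Y\|_F^2\le4\|PY\|_F^2$ together with (21) below. This shows that we can take $M=2P+\frac\nu{2b}(I-W^\top W)$. By (4) and (21),
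$$\sum_t(W^t)^\top MW^t\preceq\Big(\frac2\lambda+\frac\nu{2b}\Big)P,$$
which gives the stated $\theta$.

**Learning error.** If $b\le\lambda/(600\nu)$, then $\rho\le4.03b$ and $75\le\theta\le0.126\,\nu\lambda/b$. Hence $\rho\kappa_2\le12\sqrt{\nu b/\lambda}<1/2$. Substituting $p=2$, $\epsilon=0$ and $\eta=1$ into (7) proves (8). ∎

## Appendix D. Useful Lemmas and Their Proofs

**Lemma 1.** *The family $r^{\max}$ is a $\theta$-spread with $\theta$ given by (5). The family $Y\mapsto\|(PY)_n\|$ is a $1$-spread.*

*Proof.* Both families consist of seminorms bounded by $2\max_m\|y_m\|$. For the second, take $M=P$ and use (4).

For the first, $r_n^{\max}(Y)\le2\max_{m\in\bar{\mathcal N}_n}\|(PY)_m\|$. Each worker belongs to at most $d$ neighborhoods. So $M=4dP$ is admissible, and (4) gives $\theta=d$.

If $W$ is doubly stochastic, then
$$\sum_{n,m}w_{nm}\|y_m-(WY)_n\|^2=\operatorname{tr}\big(Y^\top(I-W^\top W)Y\big),\qquad\sum_{t\ge0}(W^t)^\top(I-W^\top W)W^t=P.\tag{21}$$
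The first identity is the variance formula, summed over the rows. The second telescopes, since $W^t\to I-P$. For $w>0$ we may therefore take $M=(I-W^\top W)/w$, which allows $\theta=\lambda/w$. ∎

**Lemma 2** (Gain of the network). *Every $\theta$-spread satisfies (11) and $[r(\mathcal SU)]_p\le\kappa_p[U]_p$.*

*Proof.* Let $(\mathcal S_jU)^k=\sum_{t=jT}^{(j+1)T-1}W^tU^{k-t}$. Since $W^t$ is row stochastic, Minkowski's inequality gives
$$\|r(\mathcal S_jU)\|_{\rm mx}\le2T\|U\|_{\rm mx}.$$

By Definition 2 and (4),
$$\sum_{t\ge jT}(W^t)^\top MW^t\preceq\frac{4\theta}\lambda e^{-j\lambda T}P=\frac{4a_j^2}\lambda P .$$
When $k$ ranges over an interval $I$ of length $T$ and $t$ over block $j$, the index $k-t$ lies in an interval $I'$ of length $2T$. Cauchy–Schwarz gives
$$\sum_{k\in I}\sum_nr_n\big((\mathcal S_jU)^k\big)^2\le T\sum_{\ell\in I'}\sum_{t\ge jT}\sum_nr_n(W^tU^\ell)^2\le\frac{4Ta_j^2}\lambda\sum_{\ell\in I'}\|U^\ell\|_F^2 .$$
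Taking expectations and using $2/\lambda\le T$, we get
$$\|r(\mathcal S_jU)\|_{\rm av}\le2Ta_j\|U\|_{\rm av}.$$

For any splitting $U=U'+U''$, we have $r(\mathcal S_jU)\le r(\mathcal S_jU')+r(\mathcal S_jU'')$ entrywise. Hence
$$\Phi(s,r(\mathcal S_jU))\le2T\big(a_js\|U'\|_{\rm av}+\|U''\|_{\rm mx}\big).$$
Taking the infimum over splittings and summing over $j$ proves the first part of (11).

Since $\lambda T/p\le3/2$, and $1-e^{-x}\ge x/2$ on $[0,3/2]$,
$$2T\sum_ja_j^{2/p}=\frac{2T\theta^{1/p}}{1-e^{-\lambda T/p}}\le\kappa_p .$$
The last assertion follows from $\Phi(a_js,U)\le(a_js)^{2/p}[U]_p$. ∎

**Lemma 3** (Response to the noise). *Under Assumptions 3 and 5, every $\theta$-spread satisfies $[r(\mathcal SZ)]_p\le\theta^{1/p}\sigma_p$.*

*Proof.* The assumptions give $\mathbb E\langle\zeta_n^k,\zeta_m^\ell\rangle=0$ unless $(n,k)=(m,\ell)$. Thus, for every $M'\succeq0$,
$$\mathbb E\operatorname{tr}\big(((\mathcal SZ)^k)^\top M'(\mathcal SZ)^k\big)\le\delta_{\rm in}^2\operatorname{tr}\sum_{t\ge0}(W^t)^\top M'W^t .$$
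Taking $M'=M$ gives $\|r(\mathcal SZ)\|_{\rm av}^2\le4\theta\delta_{\rm in}^2/\lambda$. Taking $M'=P$ and using $r_n(Y)\le2\|PY\|_F$ gives $\|r(\mathcal SZ)\|_{\rm mx}^2\le4N\delta_{\rm in}^2/\lambda$. Substituting both bounds into (9) completes the proof. ∎
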